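# Large-Block Capacity of Noncoherent MIMO Channels with Random Temporal Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, at every signal-to-noise ratio (SNR), the large-block limit of the noncoherent capacity of a Rayleigh block-fading channel with $T$ transmit antennas, $R$ receive antennas, and a random temporal covariance matrix $DD^*$. The $L\times Q$ matrix $D$ is common to all antenna pairs and has independent entries, for instance Gaussians or random phases. It is drawn once and is known at both ends. As $L\to\infty$ with $Q/L\to\beta\in(0,\infty)$, the capacity converges almost surely to an explicit single-letter expression. The main step is a converse showing that adapting the codewords to $D$ gains nothing in the limit. The expression has pre-log $\chi(\beta)=\max_{M\in\{0,\dots,T\}}\min[M,R(1-M\beta)]$. For finite $L\ge Q$ and Lebesgue-almost every $D$, we show that the pre-log is within $O(L^{-1/2})$ of $\chi(Q/L)$. In contrast to the case of one transmit antenna, "almost every" cannot be replaced by the condition that any $Q$ rows of $D$ are linearly independent.

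## I. Introduction

When the receiver knows the fading, the capacity of a multiple-input multiple-output (MIMO) Rayleigh channel is given by Telatar's formula at every SNR [1]. In the *noncoherent setting*, only the law of the fading is known. Most sharp results then concern extreme SNR, and in particular the *pre-log*, the limiting ratio of capacity to log SNR [2], [3].

A standard model for fading that varies within a block is the correlated block-fading model of Liang and Veeravalli [4]. In each block of $L$ symbols, the fading between any two antennas is Gaussian with a covariance matrix $DD^*$ of rank $Q$. With one antenna at each end, the pre-log is $1-Q/L$ [4]. Morgenshtern *et al.* [5] treated one transmit and $R$ receive antennas under their *Property (A)*, which requires any $Q$ rows of $D$ to be linearly independent. They found the pre-log
$$\min[1-1/L,\;R(1-Q/L)].$$
Thus extra receive antennas can remove the cost of channel uncertainty as $L\to\infty$, even when $Q$ is proportional to $L$.

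Two questions remain. The first, posed in [5], is the MIMO case. Karzand and Zheng [6] achieve the pre-log $T(1-T/L)$ when $TQ\le\min[R,L-T]$, which requires $R$ to grow with $Q$. Koliander *et al.* [7] give each antenna pair its own generic matrix and find the pre-log for sufficiently many receive antennas. They leave the case of a common matrix open. The second question is what happens at finite SNR. A pre-log is computed at fixed $L$, so it does not determine the capacity of long blocks at any given SNR.

We answer both questions in the limit $L\to\infty$, $Q/L\to\beta$, for matrices $D$ drawn from the ensemble in Section II. The limiting capacity is the concave envelope, in the SNR $\rho$, of
$$\sup_{\mathbb E\|x\|^2\le\rho}\Big\{\min_E\big[h(y\mid\hat H_E)+\beta R\,\Delta(E)\big]-\min_F\big[h(y\mid x,\hat H_F)+\beta R\,\Delta(F)\big]\Big\}.$$
Here $x$ and $y$ belong to a single channel use, $\hat H_E$ is a channel estimate with $T\times T$ error covariance $E$, and $\Delta$ is an explicit convex function. We also determine the pre-log at finite $L$, for almost every $D$, up to $O(L^{-1/2})$.

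With independent, identically distributed (i.i.d.) inputs, the channel is a generalized linear model, and the two minima are replica-symmetric formulas. Such formulas were proved for linear models in [8], for scalar generalized linear models in [9], and for vector-valued ones, under a technical hypothesis, in [10]. We prove the version we need by the Hamilton–Jacobi method of [11]–[13].

The converse is the main new ingredient. The codewords may depend on $D$, so we need a bound that holds for exponentially many input sequences at once. The usual concentration estimates are too weak for this union bound. We prove that the bound fails for a given sequence with superexponentially small probability. The proof combines Talagrand's transportation inequality [14] with Borell's reverse hypercontractivity [15]. Its guiding idea, that a delocalized Gibbs measure improves concentration, appears for spin glasses in [16].

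*Notation:* Logarithms are natural, and $[1:N]=\{1,\dots,N\}$. We write $A^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Differential, discrete, and relative entropy are $h$, $\mathrm{Ent}$, and $\mathrm{KL}$. A complex array is *standard* if its entries are i.i.d. $\mathcal{CN}(0,1)$, and $\phi$ denotes its density. The *type* of a sequence is its empirical distribution. We write $o_P(L)$ for a quantity whose ratio to $L$ tends to zero in probability. Constants $c$ do not depend on $L$ and may change from line to line.

## II. System Model

Within a block, the input $X=(x_1,\dots,x_L)$ and output $Y=(y_1,\dots,y_L)$, with $x_\ell\in\mathbb C^T$ and $y_\ell\in\mathbb C^R$, are related by
$$y_\ell=H_\ell x_\ell+w_\ell,\qquad H_\ell=\sum_{j=1}^Qd_{\ell j}S_j.\tag{1}$$
The $S_j\in\mathbb C^{R\times T}$ and the $w_\ell$ are standard, independent of each other and of $X$, and drawn afresh in each block. The matrix $D=(d_{\ell j})$ is the same in all blocks and is known at both ends. Its transposed rows are denoted by $d_\ell$. For $T=1$, this is the model of [5]. The capacity is
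$$C_D(\rho)=\frac1L\sup\big\{I(X;Y):\ \mathbb E\|X\|_F^2\le L\rho\big\}.$$
We write $\underline\chi(D)$ and $\overline\chi(D)$ for the lower and upper limits of $C_D(\rho)/\log\rho$ as $\rho\to\infty$.

**Ensemble (E).** The numbers $T$ and $R$ are fixed, and $d_{\ell j}=\sqrt{\lambda_j/Q}\;\xi_{\ell j}$, where:

1. $Q/L\to\beta\in(0,\infty)$ as $L\to\infty$.
2. The $\lambda_j$ are deterministic and lie in a fixed compact subset of $(0,\infty)$. Their empirical distribution converges to a law $\nu$ with mean one.
3. The $\xi_{\ell j}$ are i.i.d. copies of a variable $\xi$ with $\mathbb E\xi=\mathbb E\xi^2=0$ and $\mathbb E|\xi|^2=1$. This variable is a Lipschitz function of a finite-dimensional standard Gaussian vector.

Both $\xi\sim\mathcal{CN}(0,1)$ and $\xi$ uniform on the unit circle are allowed. The second choice describes $Q$ paths with powers $\lambda_j/Q$ whose phases are rotated randomly, in a known way, from symbol to symbol.

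## III. Intuitive Analysis

This section is heuristic and is not used in the proofs.

Suppose that the inputs are i.i.d. and that the receiver has estimated the $S_j$ from part of the block. The next row of $D$ is independent of everything it has seen. By the central limit theorem, the next channel matrix should split into a known Gaussian part $\hat H_E$ and an unknown Gaussian part with row covariance $E$. Each new output then adds $h(y\mid\hat H_E)$ to $h(Y)$. Summing these increments as $E$ evolves gives the first minimum. The same reasoning for a receiver that knows $X$ gives the second.

Now let the transmitter adapt $X$ to $D$. A choice among $e^{O(L)}$ sequences can make the pair $(X,D)$ atypical only to the extent of an event of probability $e^{-O(L)}$. The entries of $D$ have variance of order $1/L$, so such an event moves $D$ by $O(1)$ in Frobenius norm. The perturbation is therefore appreciable in only a bounded number of directions.

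The true fading has almost no energy in these directions. The difficulty is to show the same for the receiver's estimate of the fading, since both the estimate and the directions depend on $X$ and $D$. Here we use the symmetry of Rayleigh fading under a change of sign.

## IV. The Capacity

Let $P$ be a law on $\mathbb C^T$ with finite second moment, and let $x\sim P$. Let $G_0,G_1\in\mathbb C^{R\times T}$ and $w\in\mathbb C^R$ be standard, with all four variables independent. For $0\preceq E\preceq I$, put
$$\hat H_E=G_0(I-E)^{1/2},\qquad y=(\hat H_E+G_1E^{1/2})x+w,$$
$$g(E)=h(y\mid\hat H_E),\qquad g_0(E)=h(y\mid x,\hat H_E)=R\,\mathbb E\log\big(\pi e(1+x^*Ex)\big).$$
For $T\times T$ matrices $r\succeq0$, let
$$\psi(r)=\int\log\det(I+\lambda r)\,d\nu(\lambda),\qquad\Delta(E)=\sup_{r\succeq0}\,[\psi(r)-\operatorname{tr}(rE)].$$
If all $\lambda_j$ equal one, then $\Delta(E)=\operatorname{tr}E-T-\log\det E$. In general, $\psi(r)-\log\det(I+r)$ is bounded and $\psi(r)\le\operatorname{tr}r$. Hence
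$$\Delta\ge0,\qquad\Delta(I)=0,\qquad\Delta(E)=-\log\det E+O(1)\ \text{ uniformly in }E.\tag{2}$$
Define
$$\Phi(P)=\min_{0\preceq E\preceq I}[g(E)+\beta R\Delta(E)]-\min_{0\preceq F\preceq I}[g_0(F)+\beta R\Delta(F)].\tag{3}$$
Let $C(\cdot)$ be the least concave majorant on $[0,\infty)$ of $\rho\mapsto\sup\{\Phi(P):\mathbb E\|x\|^2\le\rho\}$. Taking $E=I$ gives $C(\rho)\le R\log(1+\rho)$, and taking $x=0$ gives $C\ge0$. So $C$ is nondecreasing and continuous.

**Theorem 1.** *Let $D$ be drawn from Ensemble (E), and let $\rho>0$. Then, almost surely,*
$$\lim_{L\to\infty}C_D(\rho)=C(\rho).$$

*Remark 1:* We prove the upper bound in Section VI and the lower bound in Section VII. The lower bound uses i.i.d. inputs that do not depend on $D$, with time sharing across blocks.

The following results are stated in terms of
$$\chi(\beta)=\max_{M\in\{0,\dots,T\}}\min[M,\;R(1-M\beta)].$$

### A. The cost of channel uncertainty

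**Corollary 2.** *As $\rho\to\infty$,*
$$\chi(\beta)\log\rho-O(1)\le C(\rho)\le\chi(\beta)\log\rho+\log\log\rho+O(1).$$

The proof is in Appendix C. The coherent capacity is $\min[T,R]\log\rho+O(1)$ [1]. Hence $C(\rho)$ stays within a constant of it if and only if $\beta\le1/T-1/R$. For $T=1$, $R=2$, and $\beta\le1/2$, the effect found in [5] thus persists when $L\to\infty$ is taken before $\rho\to\infty$.

### B. The pre-log at finite block length

**Theorem 3.** *There is a constant $c$, depending only on $T$ and $R$, such that for all $Q\le L$ and Lebesgue-almost every $D\in\mathbb C^{L\times Q}$,*
$$\chi(Q/L)-\frac{2TR}{L}\le\underline\chi(D)\le\overline\chi(D)\le\chi(Q/L)+\frac c{\sqrt L}.$$
*The lower bound holds for every $D$ with Property (A).*

The proof is in Appendix D.

### C. Property (A) does not suffice

**Theorem 4.** *Let $T=R=2$, $Q=(k+1)(2k+1)$ with an integer $k\ge1$, and $L=4Q$. There is a matrix $D$ with unit-norm rows and Property (A) for which $\underline\chi(D)\ge9/8-5/L$.*

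The proof is in Appendix E. Since $\chi(1/4)=1$ here, the numbers $T,R,L,Q$ and Property (A) do not determine the MIMO pre-log, even asymptotically.

## V. Preliminaries

### A. Perturbing a Gaussian mixture

Let $\omega$ have law $\mu$, and let $u(\omega)\in\mathbb C^k$ be square integrable. Put
$$\Lambda_u(z)=-\log\int e^{-\|z-u(\omega)\|^2}d\mu(\omega)\ge0.$$
For independent standard $w$, we have $\mathbb E\Lambda_u(u+w)=h(u+w)-k\log\pi$. Write $\langle\cdot\rangle$ for the posterior expectation given $u+w=z$.

**Lemma 5.** *For any other such map $u'$ and any $z'$,*
$$\Lambda_{u'}(z')^{1/2}\le\Lambda_u(z)^{1/2}+\|z-z'\|+\langle\|u-u'\|^2\rangle^{1/2}.\tag{4}$$
*Consequently,*
$$\Big|\sqrt{h(u+w)-k\log\pi}-\sqrt{h(u'+w)-k\log\pi}\Big|\le2\sqrt{\mathbb E\|u-u'\|^2}.\tag{5}$$
*Inequality (5) also holds with both entropies conditioned on a function of $\omega$.*

Lemmas 5–7 are proved in Appendix A. Inequality (5) is a form of the Wasserstein continuity of entropy in [17]. It shows that $g$ and $g_0$ are continuous in $E$. It also shows that they converge uniformly in $E$ when $x$ converges in mean square.

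### B. The estimation problem

In Sections V–VII and Appendix A, we move the factor $\sqrt{\lambda_j}$ from $D$ into $S_j$. The entries of $\sqrt Q\,D$ are then i.i.d. and sub-Gaussian. Hence $\mathbb E\|D\|^2\le c$, and almost surely $\|D\|\le c$ for all large $L$ [18, Thm. 4.4.5]. Stack the $S_j$ into $s\in\mathbb C^n$, where $n=RTQ$.

Let the $x_i$ be i.i.d. with law $P$ on a finite alphabet, independently of $D$. For $\ell\le L$, consider
$$z=(y_1,\dots,y_\ell,\;Bs+w')=A(X,D)s+w.$$
Here $w'$ and $w$ are standard, and $B$ is deterministic, with $O(L)$ rows and $\|B\|\le c$. From (1), $\|A(X,D)\|\le c(1+\|D\|)$ and
$$\begin{aligned}\|(A(X,D)-A(X,D'))s\|&\le c\,\|((D-D')\otimes I_{RT})s\|,\\ \|A(X,D)-A(X',D)\|_F^2&\le R\sum_i\|d_i\|^2\|x_i-x_i'\|^2.\end{aligned}\tag{6}$$

The problem has two versions. In the *blind* version, the data are $(z,D)$, we take $\omega=(X,s)$, and we write $\Lambda=\Lambda_D(z)$. In the *informed* version, the data are $(z,D,X)$, we take $\omega=s$, and we write $\Lambda=\Lambda_{X,D}(z)$. The next two lemmas hold in both.

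**Lemma 6.** $\mathbb E|\Lambda-\mathbb E\Lambda|=o(L)$.

Let $m$ and $\Sigma$ be the posterior mean and covariance of $s$. Let $\mathrm{mmse}(\epsilon)$ be the minimum mean-square error for $s$ when $\sqrt\epsilon\,s+w''$, with fresh standard noise $w''$, is added to the data. Call a sequence of problems *regular* if
$$\lim_{\epsilon\downarrow0}\limsup_{L\to\infty}\frac{\mathrm{mmse}(0)-\mathrm{mmse}(\epsilon)}L=0.$$

**Lemma 7.** *Consider a regular sequence. Let $\Pi$ be a deterministic orthogonal projection, and let $\hat s$ be a function of the data and of independent randomness. Both may depend on $L$. Then:*

*(a)* $\mathbb E\|\Sigma\|=o(L)$;

*(b)* $\|\Pi(s-\hat s)\|^2\ge\mathbb E\|\Pi(s-m)\|^2-o_P(L)$;

*(c)* $\|\Pi(s-m)\|^2=\mathbb E\|\Pi(s-m)\|^2+o_P(L)$.

### C. The entropies for i.i.d. inputs

As in [9]–[13], we use Gaussian side information. Choose $B$ so that $Bs$ stacks the matrices $S_jr^{1/2}$, where $r\succeq0$. Put
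$$f_L(\ell/L,r)=\frac1L\big[h(z\mid D)-n\log\pi e\big],$$
with $X$ added to the conditioning in the informed version.

The mutual information of a complex Gaussian channel is concave in its SNR matrix, and its gradient is the mean error covariance [19]. Write $\bar S_j$ for the blocks of $m$. Then $f_L$ is concave in $r$, and
$$\nabla_rf_L=\frac1L\sum_j\mathbb E\,(S_j-\bar S_j)^*(S_j-\bar S_j).\tag{7}$$
Adding $\sqrt\epsilon\,s+w''$ to the data amounts to replacing $r$ by $r+\epsilon I$. Concavity therefore gives the following criterion: a sequence is regular if $r\succ0$ and $\epsilon\mapsto f_L(\ell/L,r+\epsilon I)$ converges near zero to a function that is differentiable at zero.

**Proposition 8.** *In the blind version, for every $r\succeq0$,*
$$f_L(1,r)\to\Psi(r):=\min_{0\preceq E\preceq I}\big[g(E)+\beta R\Delta(E)+\beta R\operatorname{tr}(rE)\big].$$
*In the informed version, the limit $\Psi_0(r)$ is obtained by replacing $g$ with $g_0$.*

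The proof is in Section VII and does not use Section VI.

## VI. Proof of the Upper Bound

### A. Architecture of the proof

- *Step 1:* Restrict the input to a finite alphabet.
- *Step 2:* Show that the posterior has little energy in any direction determined by $(X,D)$.
- *Step 3:* Deduce a superexponential bound for each input sequence.
- *Step 4:* Take a union bound over all sequences.

### B. Step 1: Reduction to a finite alphabet

Fix $D$ with $\|D\|\le c$ and an admissible input law. Let $\mathcal J$ be the set of positions with $\|x_\ell\|^2>K$, so that $p=\mathbb E|\mathcal J|/L\le\rho/K$. Set these symbols to zero to obtain an input $X'$, with output $Y'$. With $h_b$ the binary entropy function,
$$\begin{aligned}I(X;Y)&\le\mathrm{Ent}(\mathcal J)+I(X;Y_{\mathcal J^c}\mid\mathcal J)+I(X;Y_{\mathcal J}\mid Y_{\mathcal J^c},\mathcal J)\\&\le Lh_b(p)+I(X';Y')+LRp\log(1+c\rho/p).\end{aligned}$$
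The middle term equals $I(X';Y'\mid\mathcal J)$, and $Y'$ depends on $\mathcal J$ only through $X'$. The bound on the last term follows from the Gaussian maximum-entropy bound and Jensen's inequality.

Next, round every real coordinate of $X'$ toward zero to a multiple of $\eta$. By (5), this changes the mutual information by at most $c\eta L$. Thus, for each $\epsilon>0$, restricting the input to a suitable fixed finite alphabet $\mathcal X$ lowers $C_D(\rho)$ by at most $\epsilon$.

### C. Step 2: Delocalization of the posterior

**Lemma 9.** *Fix a law $P$ on $\mathcal X$, and consider the blind problem with $\ell=L$ and $r=\tau I$. For all $\tau>0$ outside a countable set,*
$$\Gamma:=\mathbb E\big[\langle ss^*\rangle\bigm|X,D\big]\quad\text{satisfies}\quad\|\Gamma\|=o_P(L).$$

*Proof:* For $\sigma\in\{0,\frac12,\frac13,\dots\}$, let $z^\sigma=\sqrt{1-\sigma}\,z+\sqrt\sigma\,w''$ and $m^\sigma=\mathbb E[s\mid z^\sigma,D]$. This is again a blind problem, with inputs scaled by $\sqrt{1-\sigma}$ and with $r=(1-\sigma)\tau I$. Let $\Psi^\sigma$ be its limit in Proposition 8.

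Outside a countable set of $\tau$, every concave function $\tau'\mapsto\Psi^\sigma(\tau'I)$ is differentiable at $(1-\sigma)\tau$. Call the derivative $e_\sigma$. All these problems are then regular, and $\mathbb E\|s-m^\sigma\|^2/L\to e_\sigma$ by (7). By (5), $\Psi^\sigma\to\Psi$ as $\sigma\to0$. Concavity then gives $e_\sigma\to e_0$.

Use the parallelogram identity, and apply Lemma 7(c) to the first two terms and Lemma 7(b) to the third:
$$\begin{aligned}\|m-m^\sigma\|^2&=2\|s-m\|^2+2\|s-m^\sigma\|^2-4\big\|s-\tfrac12(m+m^\sigma)\big\|^2\\&\le2(e_\sigma-e_0)L+o_P(L).\end{aligned}\tag{8}$$

We claim that $\operatorname{Re}(v^*m)=o_P(\sqrt L)$ for every choice of unit vectors $v=v(X,D)$. Given $(X,D)$, the pair $(z,z^\sigma)$ is centered Gaussian. The maps $z\mapsto m$ and $z^\sigma\mapsto m^\sigma$ are odd. If the claim fails, there are therefore $\eta,p>0$ such that
$$\mathbb P[\operatorname{Re}(v^*m)>\eta\sqrt L]\ge3p$$
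for infinitely many $L$.

Choose $K$ with $\mathbb P[\|A\|>K]\le p$ for all $L$. On a set of pairs $(X,D)$ of probability at least $p$, we have $\|A\|\le K$ and
$$\mathbb P[\operatorname{Re}(v^*m)>\eta\sqrt L\mid X,D]\ge p,\qquad\mathbb P[\operatorname{Re}(v^*m^\sigma)\le0\mid X,D]\ge\tfrac12.$$

Reverse hypercontractivity [15] gives the following. If $(U_i,V_i)$ are independent pairs of jointly Gaussian real variables with correlations in $[0,\varrho]$, where $\varrho<1$, then
$$\mathbb P[U\in\mathcal A,\,V\in\mathcal B]\ge\big(\mathbb P[U\in\mathcal A]\,\mathbb P[V\in\mathcal B]\big)^{1/(1-\varrho)}.$$
In an eigenbasis of the conditional covariance of $z$, the pair $(z,z^\sigma)$ has this form. The eigenvalues are bounded in terms of $K$. For $\sigma>0$, we may therefore take $\varrho=\varrho(\sigma,K)<1$ independently of $L$. Hence, for infinitely many $L$,
$$\mathbb P[\|m-m^\sigma\|^2>\eta^2L]\ge p\,(p/2)^{1/(1-\varrho)}.$$
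This contradicts (8) once $\sigma>0$ is so small that $2(e_\sigma-e_0)<\eta^2$.

Apply the claim to $v$ and $\mathrm iv$, where $v$ is a top eigenvector of $\mathbb E[mm^*\mid X,D]$. Since $\mathbb E\|m\|^4=O(L^2)$, it follows that $\mathbb E|v^*m|^2=o(L)$. Finally, $\langle ss^*\rangle=mm^*+\Sigma$, and Lemma 7(a) handles $\Sigma$. ∎

### D. Step 3: A superexponential bound

Let $p_{X,D}$ be the law of $Y$ for given $X$ and $D$. Let $q_D^P$ be its average over i.i.d. inputs with law $P$.

**Proposition 10.** *For every law $P$ on $\mathcal X$ and all $\epsilon,K>0$, there are a neighborhood $\mathcal U$ of $P$ and an $L_0$ such that*
$$\mathbb P_D\big[\mathrm{KL}(p_{X,D}\|q_D^P)>L(\Phi(P)+\epsilon)\big]\le e^{-KL}\tag{9}$$
*for all $L\ge L_0$ and all $X\in\mathcal X^L$ with type in $\mathcal U$.*

*Proof:* Otherwise, along a subsequence of block lengths, there are sequences $X^\dagger$ that violate (9) and whose types tend to $P$. Choose $\tau$ as in Lemma 9, with $\beta RT\tau<\epsilon$.

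Condition the real Gaussian vector that generates $D$ on the event in (9). The conditioned law has relative entropy at most $KL$ with respect to the standard Gaussian law. By Talagrand's inequality [14], the two laws can be coupled with mean-square distance at most $2KL$. The map from this vector to $D$ is $c/\sqrt Q$-Lipschitz. We obtain a conditioned matrix $D^\dagger$ and an unconditioned matrix $D$ with
$$\mathbb E\|D^\dagger-D\|_F^2\le c.\tag{10}$$

Draw $X$ i.i.d. from $P$, independently of $(D,D^\dagger)$. Permute $X^\dagger$ so that it agrees with $X$ in as many positions as possible. The expected number of disagreements is $o(L)$. Apply the same permutation to the rows of both $D^\dagger$ and $D$.

The permutation depends only on $X$, so $(X,D)$ still has the law assumed in Section V. Relative entropy is invariant under the permutation, so with probability one
$$\mathrm{KL}(p_{X^\dagger,D^\dagger}\|q_{D^\dagger}^P)>L(\Phi(P)+\epsilon).\tag{11}$$

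Take $\ell=L$ and $r=\tau I$. Put $A=A(X,D)$, $A^\dagger=A(X^\dagger,D^\dagger)$, $z=As+w$, and $z^\dagger=A^\dagger s+w$, with $(s,w)$ independent of everything else. By (6) and (10), $\|A^\dagger-A\|_F^2=o_P(L)$.

Let $\mathbb E'$ average over $(s,w)$ only. For the posterior given $(z,D)$,
$$\mathbb E'\big\langle\|((D^\dagger-D)\otimes I)s\|^2\big\rangle\le RT\,\|D^\dagger-D\|_F^2\,\|\Gamma\|=o_P(L),$$
by (10) and Lemma 9. Inequalities (4) and (6) and Minkowski's inequality now give
$$\big(\mathbb E'\Lambda_{D^\dagger}(z^\dagger)\big)^{1/2}\le\big(\mathbb E'\Lambda_D(z)\big)^{1/2}+o_P(\sqrt L).$$
By (5),
$$\big(\mathbb E'\Lambda_{X^\dagger,D^\dagger}(z^\dagger)\big)^{1/2}\ge\big(\mathbb E'\Lambda_{X,D}(z)\big)^{1/2}-o_P(\sqrt L).$$

Adding side information can only increase relative entropy. Together with Lemma 6 and Proposition 8, this yields
$$\begin{aligned}\mathrm{KL}(p_{X^\dagger,D^\dagger}\|q_{D^\dagger}^P)&\le\mathbb E'\Lambda_{D^\dagger}(z^\dagger)-\mathbb E'\Lambda_{X^\dagger,D^\dagger}(z^\dagger)\\&\le L\,[\Psi(\tau I)-\Psi_0(\tau I)]+o_P(L)\\&\le L\,[\Phi(P)+\beta RT\tau]+o_P(L).\end{aligned}$$
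This contradicts (11). ∎

### E. Step 4: The union bound

Take $K=1+\log|\mathcal X|$. Shrink each neighborhood $\mathcal U$ until the powers of its elements are within $\epsilon$ of the power of $P$. Finitely many of these neighborhoods, say those of $P_1,\dots,P_N$, cover all laws on $\mathcal X$. Let $\bar q$ be the average of the $q_D^{P_i}$.

By (9) and the Borel–Cantelli lemma, almost surely, for all large $L$ and *all* $X\in\mathcal X^L$,
$$\mathrm{KL}(p_{X,D}\|\bar q)\le L\big[C(\|X\|_F^2/L+\epsilon)+\epsilon\big]+\log N.$$
Every input law satisfies $I(X;Y)\le\mathbb E\,\mathrm{KL}(p_{X,D}\|\bar q)$. Concavity of $C$ and Step 1 give
$$\limsup_{L\to\infty}C_D(\rho)\le C(\rho+\epsilon)+2\epsilon.$$
Letting $\epsilon\to0$ along a sequence proves the upper bound.

## VII. Proof of the Lower Bound

### A. Architecture of the proof

Step 1 shows that every limit of $f_L$ solves a first-order equation. Step 2 solves the equation and proves Proposition 8. Step 3 passes from the average over $D$ to almost every realization.

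We treat the blind version. The informed version has the same proof, with the next input symbol held fixed in Step 1 and averaged at the end.

### B. Step 1: Adding one channel use

Interpolate $f_L(t,r)$ linearly in $t\in[0,1]$. Its slope between $\ell/L$ and $(\ell+1)/L$ is $h(y_{\ell+1}\mid z,D)$. This slope is bounded, and it is nonincreasing in $\ell$ by exchangeability. Together with (7), this shows that the $f_L$ are uniformly Lipschitz and are concave in $t$ and in $r$ separately. Pass to a subsequence along which $f_L\to f$. Then $f(0,r)=\beta R\psi(r)$.

Let $f$ be differentiable at $(t,r)$, with $0<t<1$ and $r\succ0$, and take $\ell=\lfloor tL\rfloor$. By concavity, the derivatives of $f_L$ converge to those of $f$, and the sequence is regular. By (7), $\nabla_rf=\beta RE$ for some $0\preceq E\preceq I$. We show that
$$\partial_tf=g(E).\tag{12}$$

Let $s^1,s^2$ be conditionally independent samples from the posterior. Stack $(\bar S_j,\,S_j^1-\bar S_j,\,S_j^2-\bar S_j)$ into $v_j\in\mathbb C^{3RT}$. We claim that $Q^{-1}\sum_jv_jv_j^*$ converges in probability to the covariance matrix of
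$$\big(G_0(I-E)^{1/2},\;G_1E^{1/2},\;G_2E^{1/2}\big),\tag{13}$$
where the $G_i$ are independent and standard. We check the blocks in turn.

- The second and third diagonal blocks concentrate by Lemma 7(c), applied with $\Pi=I_Q\otimes uu^*$ for unit vectors $u$. Their means are determined by (7), because the model is invariant under unitary rotations of the receive antennas.
- Up to conjugation, each entry of an off-diagonal block has the form $Q^{-1}b^*(s^i-m)$. Here $\mathbb E\|b\|^2=O(L)$, and $b$ is independent of $s^i$ given the data. The conditional second moment is at most $Q^{-2}\|b\|^2\|\Sigma\|$, which tends to zero in probability by Lemma 7(a).
- The first diagonal block now follows from the law of large numbers for $s^1$, which has the law of $s$.

Row $\ell+1$ of $D$ is independent of the $v_j$, and $Q^{-2}\sum_j\mathbb E\|v_j\|^4\to0$. Apply Lyapunov's central limit theorem conditionally on the $v_j$, using $\mathbb E\xi^2=0$. The triple $(\hat H,\tilde H^1,\tilde H^2)=\sum_jd_{\ell+1,j}v_j$ then converges in law to (13).

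Put $\kappa(y,H)=\sum_xP(x)\phi(y-Hx)$ and $\bar\kappa(y,H)=\mathbb E\,\kappa(y,H+G_1E^{1/2})$. The conditional density of $y_{\ell+1}$ is $p(y)=\langle\kappa(y,\hat H+\tilde H^1)\rangle$. Since $\kappa$ is bounded and continuous,
$$\mathbb E\big(p(y)-\bar\kappa(y,\hat H)\big)^2=\mathbb E\prod_{i=1,2}\big(\kappa(y,\hat H+\tilde H^i)-\bar\kappa(y,\hat H)\big)\to0.$$
For each $y$, therefore, $\mathbb E[-p(y)\log p(y)]$ converges to the same expression for $\bar\kappa(y,\hat H_E)$.

These integrands are bounded. Their tails in $y$ are uniformly small, because $0\le-p\log p\le p\|y\|+e^{-\|y\|}$ and $\mathbb E\|y_{\ell+1}\|^2\le c$. Integrating over $y$ proves (12).

### C. Step 2: Solving the equation

First, $g$ is Lipschitz. For $E\preceq E'$, realize $\hat H_E$ as $\hat H_{E'}$ plus an independent Gaussian matrix. Then
$$0\le g(E')-g(E)=I(y;\hat H_E\mid\hat H_{E'})\le I(y;\hat H_E\mid\hat H_{E'},x)=g_0(E')-g_0(E)\le c\|E'-E\|.$$
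Two nearby interior points $E_1,E_2$ have the common upper bound $E_1+\|E_1-E_2\|I$. Convexity of the domain and continuity then give a global Lipschitz bound.

**Lemma 11.** *Let $\mathcal O\subset\mathbb R^N$ be open and convex. Let $f$ be Lipschitz on $(0,1)\times\mathcal O$ and concave in its second argument $r$. Suppose that $\partial_tf=\mathcal H(\nabla_rf)$ almost everywhere, with $\mathcal H$ Lipschitz. Then $f$ is jointly concave.*

The proof is in Appendix B. With joint concavity in hand, we identify $f$ by the convex selection idea of [12]. Put
$$f^\star(t,r)=\min_{0\preceq E\preceq I}\big[t\,g(E)+\beta R\Delta(E)+\beta R\operatorname{tr}(rE)\big].$$

By (12), each tangent plane of $f$ has the form $b+t\,g(E)+\beta R\operatorname{tr}(rE)$, and it majorizes $f$. Setting $t=0$ gives $b\ge\beta R\Delta(E)$. Thus $f\ge f^\star$ at all points of differentiability, and hence everywhere.

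Conversely, let $0\prec\bar E\prec I$. Since $\nabla\psi(r)=\int\lambda(I+\lambda r)^{-1}d\nu(\lambda)$, there is an $\bar r\succ0$ with $\nabla\psi(\bar r)=\bar E$. Take a limit of tangent planes at points approaching $(0,\bar r)$. The limiting plane has the above form, majorizes $f$, and touches it at $(0,\bar r)$. Differentiability of $\psi$ forces $E=\bar E$ and $b=\beta R\Delta(\bar E)$.

The function $\Delta$ is convex and lower semicontinuous, so interior points $\bar E$ suffice to approach the minimum defining $f^\star$. Hence $f\le f^\star$. The limit does not depend on the subsequence, and Proposition 8 follows.

### D. Step 3: Almost sure convergence

Let the input be i.i.d. with a finitely supported law $P$. Regard
$$\sqrt{h(Y)-RL\log\pi}\qquad\text{and}\qquad\sqrt{h(Y\mid X)-RL\log\pi}$$
as functions of $D$. By (5) and (6), both are $c$-Lipschitz in the Frobenius norm. By Gaussian concentration [20], each has variance $O(1/Q)$ and deviates from its mean by more than one with probability at most $2e^{-Q/c}$. Proposition 8 with $r=0$ therefore gives $I(X;Y)/L\to\Phi(P)$ almost surely.

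Any input law is a mean-square limit of finitely supported laws of no greater power, and $\Phi$ is continuous under such limits. Finally, $C_D$ is concave and nondecreasing in $\rho$. Hence $\liminf_LC_D(\rho)\ge C(\rho)$ almost surely. This completes the proof of Theorem 1. ∎

## VIII. Conclusions and Future Work

For covariance matrices from Ensemble (E), the large-block noncoherent MIMO capacity has a single-letter form at every SNR. It is approached by codebooks drawn without reference to the realization of $D$.

Theorem 1 does not cover structured covariance matrices, such as those of stationary fading, and Theorem 4 shows that structure can change the pre-log. We have also not determined the generic pre-log exactly at finite $L$. It would be interesting to know whether the error $O(L^{-1/2})$ in Theorem 3 can be reduced to $O(1/L)$, and whether $C(\rho)$ can be approached with efficient decoding.

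## Appendix A: Proofs of Lemmas 5–7

*Proof of Lemma 5:* By the Gibbs variational principle,
$$\Lambda_u(z)=\min_{\mu'}\Big[\int\|z-u\|^2d\mu'+\mathrm{KL}(\mu'\|\mu)\Big],$$
and the posterior attains the minimum. Let $a^2$ and $b$ be the two terms at the minimum, and let $\delta$ be the sum of the last two terms in (4). Using the same measure for $(u',z')$ gives
$$\Lambda_{u'}(z')\le(a+\delta)^2+b\le\big(\sqrt{a^2+b}+\delta\big)^2.$$
For (5), take $z=u+w$ and $z'=u'+w$ and apply Minkowski's inequality, using $\mathbb E\langle\cdot\rangle=\mathbb E[\cdot]$. For conditional entropies, apply (4) with the conditional law of $\omega$ before averaging. ∎

*Proof of Lemma 6:* Given $X$, view $\Lambda^{1/2}$ as a function of the Gaussian variables that generate $w$, $s$, and $D$. By (4) and (6), it is locally Lipschitz, and its squared gradient is at most
$$c\Big(1+\|A\|^2+\frac{\|s\|^2+\langle\|s\|^2\rangle}Q\Big).$$
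This has bounded mean. The Gaussian Poincaré inequality [20] gives $\mathbb E\operatorname{Var}(\Lambda^{1/2}\mid X)=O(1)$.

The function $\mathbb E[\Lambda^{1/2}\mid X]$ depends only on the type of $x_1,\dots,x_\ell$. By (4) and (6), changing $k$ symbols changes it by at most $c\sqrt k$. The types of two independent copies of $X$ can be matched by changing $O(\sqrt L)$ symbols on average. Hence $\operatorname{Var}(\Lambda^{1/2})=O(\sqrt L)$. Since $\mathbb E\Lambda=O(L)$, the Cauchy–Schwarz inequality gives $\mathbb E|\Lambda-\mathbb E\Lambda|=O(L^{3/4})$. ∎

*Proof of Lemma 7:* Write $\delta_\epsilon=\mathrm{mmse}(0)-\mathrm{mmse}(\epsilon)$.

(a) Let $m_\epsilon$ and $\Sigma_\epsilon$ be the posterior mean and covariance for the enlarged data. Then
$$\Sigma=\mathbb E\big[\Sigma_\epsilon+(m_\epsilon-m)(m_\epsilon-m)^*\bigm|\text{data}\big].$$
The estimator $s+w''/\sqrt\epsilon$ has error covariance $I/\epsilon$, so $\mathbb E[\Sigma_\epsilon\mid\text{data}]\preceq I/\epsilon$. Thus $\mathbb E\|\Sigma\|\le1/\epsilon+\delta_\epsilon$, which proves (a).

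(b) Let $z'=\sqrt\epsilon\,\Pi s+w''$ and $J=I(s;z'\mid\text{data})$. The observation $z'$ is a degraded version of $\sqrt\epsilon\,s+w''$. Integrating the I-MMSE relation [19] therefore gives
$$J\ge\epsilon\big(\mathbb E\|\Pi(s-m)\|^2-\delta_\epsilon\big).$$
Lemma 6, applied with and without $z'$, gives
$$-\log p(z'\mid\text{data})=n\log\pi e+J+o_P(L).$$
The ratio $\phi(z'-\sqrt\epsilon\,\Pi\hat s)/p(z'\mid\text{data})$ has mean one. By Markov's inequality, its logarithm is at most $o_P(L)$. Hence
$$\|w''+\sqrt\epsilon\,\Pi(s-\hat s)\|^2\ge n+J-o_P(L).$$
It suffices to consider the event $\|\Pi(s-\hat s)\|^2\le\mathbb E\|s\|^2$. On this event, independence of $w''$ shows that the left side equals $n+\epsilon\|\Pi(s-\hat s)\|^2+o_P(L)$. Cancel $n$ and divide by $\epsilon$. Letting $L\to\infty$ and then $\epsilon\to0$ proves (b).

(c) Let $V=\|\Pi(s-m)\|^2$. By (b), $(\mathbb EV-V)^+=o_P(L)$, and this variable is bounded by $cL$. Therefore $\mathbb E|V-\mathbb EV|=2\,\mathbb E(\mathbb EV-V)^+=o(L)$. ∎

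## Appendix B: Proof of Lemma 11

All derivatives are distributional. Suppose that $\partial_v\nabla_rf$ is a locally finite measure for some $v\in\mathbb R^{1+N}$. Each difference quotient of $\partial_tf$ along $v$ is bounded, almost everywhere, by $c$ times the norm of the corresponding quotient of $\nabla_rf$. The latter quotient is an average of translates of $\partial_v\nabla_rf$. Integrate against a test function and let the step tend to zero. This shows that $\partial_v\partial_tf$ is a locally finite measure, with
$$|\partial_v\partial_tf|\le c\,|\partial_v\nabla_rf|.\tag{14}$$

By concavity in $r$, the supposition holds for every $v$ with zero $t$-component. Hence $\partial_t\nabla_rf$ is a measure, and (14) holds for all $v$.

We may thus write the full Hessian as $K(\cdot)\,d\mu$, where $\mu$ is a positive measure and $K$ is symmetric. At $\mu$-almost every point, the $rr$-block of $K$ is negative semidefinite and
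$$|(Kv)_t|\le c\,\|(Kv)_r\|.$$
The last inequality holds first for rational $v$, and then for all $v$ by continuity.

Consequently, the unit vector in the $t$-direction is not in the range of $K$, which equals $(\ker K)^\perp$. So there is a $v^0\in\ker K$ with $v^0_t=1$. For every $v$,
$$v^{\mathsf T}Kv=(v-v_tv^0)^{\mathsf T}K(v-v_tv^0)\le0,$$
because $v-v_tv^0$ has zero $t$-component. All mollifications of $f$ are therefore concave, and so is $f$. ∎

## Appendix C: Proof of Corollary 2

### A. Lower bound

We may assume $\chi(\beta)>0$. The maximum defining $\chi(\beta)$ is then attained at some $1\le M\le R$. By Theorem 1, $C$ is nondecreasing in $T$, so we may take $T=M$. Let $x\sim\mathcal{CN}(0,\frac\rho MI)$. The choice $F=I/(1+\rho)$ bounds the second minimum in (3) by $\beta RM\log\rho+O(1)$.

For the first minimum, let $E\succ0$ and $\theta=-\log\|E\|$. Split $y$ into its first $M$ components $y'$ and the remainder $y''$. Uniformly in $E$,
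$$\begin{aligned}g(E)&\ge h(y'\mid G_0,G_1)+h(y''\mid G_0,x,y')\\&\ge M\log\rho+(R-M)(\log\rho-\theta)^+-O(1).\end{aligned}$$
By (2), $\Delta(E)\ge M\theta-O(1)$. Minimizing over $\theta\ge0$ shows that the first minimum is at least $\min[R,\,M+\beta RM]\log\rho-O(1)$. Subtracting gives the claim.

### B. Upper bound

**Lemma 12.** *Fix $\beta>0$, $b\ge0$, and $0\prec F\preceq I$. There is a matrix $0\prec E\preceq I$ such that, for every input law with finite second moment,*
$$\begin{aligned}g(E)-\beta R\log\det E\le{}&g_0(F)-\beta R\log\det F+\chi(\beta)\,b\\&+\log(1+b)+c\,(1+e^{-b}\mathbb E\|x\|^2),\end{aligned}$$
*where $c$ depends only on $T$ and $R$.*

*Proof:* Raise all eigenvalues of $F$ below $e^{-b}$ to $e^{-b}$. This lowers $-\log\det F$ and increases $g_0(F)$ by at most $Re^{-b}\mathbb E\|x\|^2$. We may therefore assume that the eigenvalues satisfy $e^{-b}\le\alpha_1\le\dots\le\alpha_T$.

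Let $M=\lfloor\chi(\beta)\rfloor$. Put $\theta=-\log\alpha_{M+1}$ if $M<T$, and $\theta=0$ otherwise. Let $E$ have the eigenvectors of $F$ and the eigenvalues $\min[e^\theta\alpha_i,1]$. Then
$$g_0(E)\le g_0(F)+R\theta,\qquad\log\frac{\det E}{\det F}\ge(M+1)\theta,\qquad-\log\det E\le M(b-\theta).\tag{15}$$

Let $J=\lceil\log(1+x^*Ex)\rceil$. Since $xx^*\preceq(x^*Ex)E^{-1}$, the second-moment matrix of $y$ given $(\hat H_E,J)$ is at most $e^J(I+\hat H_EE^{-1}\hat H_E^*)$. Moreover,
$$\det(I+\hat H_EE^{-1}\hat H_E^*)=\det(E+\hat H_E^*\hat H_E)/\det E.$$
The Gaussian maximum-entropy bound and Jensen's inequality give
$$g(E)\le g_0(E)-\log\det E+\mathrm{Ent}(J)+c.$$
Here $\mathrm{Ent}(J)\le1+\log(1+\mathbb EJ)$, and $\mathbb EJ\le1+b+e^{-b}\mathbb E\|x\|^2$.

By (15), it remains to check that
$$M(b-\theta)+R\big(1-(M+1)\beta\big)\theta\le\chi(\beta)\,b.$$
We have $0\le\theta\le b$ and $M\le\chi(\beta)$. If $M<T$, then $M+1>\chi(\beta)$ forces $R(1-(M+1)\beta)\le\chi(\beta)$. The inequality follows. ∎

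Apply the lemma with $b=\log(1+\rho)$ and with $F$ the minimizer in (3). By (2), every $P$ of power at most $\rho$ satisfies $\Phi(P)\le\chi(\beta)b+\log(1+b)+c$. The right side is concave in $\rho$, so it also bounds $C(\rho)$. ∎

## Appendix D: Proof of Theorem 3

Here $L$, $Q$, and $D$ are fixed, and the $S_j$ are standard. Terms $O(\cdot)$ may depend on $D$, whereas $c$ depends only on $T$ and $R$.

### A. Upper bound

Let $k=\lceil\sqrt L\rceil+1$. If $Q<4k$, the coherent bound $\min[T,R]\le\chi(Q/L)+R^2Q/L$ suffices. Assume therefore that $Q\ge4k$. By (5), rounding $X$ toward zero to Gaussian integers changes $I(X;Y)$ by $O(\sqrt{\log\rho})$. We may thus restrict attention to such inputs.

For a Hermitian matrix $\Omega\succeq I_T$, define
$$K_\ell(\Omega)=\Omega\otimes I_Q+\sum_{i\le\ell}(x_i\otimes d_i)(x_i\otimes d_i)^*,$$
$$N_\ell(\Omega)=(x_\ell\otimes I_Q)^*K_{\ell-1}(\Omega)^{-1}(x_\ell\otimes I_Q).$$
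Then $h(Y\mid X)=R\,\mathbb E\log\det K_L(I)+O(1)$, and
$$\det K_L(\Omega)=(\det\Omega)^Q\prod_\ell(1+d_\ell^*N_\ell d_\ell).\tag{16}$$
Let $\mu_\ell(\Omega)$ be the $k$th largest eigenvalue of $N_\ell(\Omega)$, and put
$$U(X,\Omega)=\prod_\ell\frac{1+\mu_\ell}{1+d_\ell^*N_\ell d_\ell}.$$

*A bound for almost every $D$.* Let $D$ be standard, and fix $(X,\Omega)$. The matrix $N_\ell$ depends only on earlier rows. Given those rows, the $\ell$th factor of $U$ is at most $\max[1,1/\gamma]$, where $\gamma$ has the Gamma$(k,1)$ law. Since $\mathbb E\gamma^{1-k}\le1$, we get $\mathbb EU^{k-1}\le2^L$.

The pairs $(X,\Omega)$ with Gaussian-integer entries lie in a lattice of real dimension $N=2TL+T^2$. The sum of $U^{k-1}(2+\|X\|_F+\|\Omega\|)^{-N-1}$ over these pairs has finite mean. Hence, for almost every $D$ and all such pairs simultaneously,
$$\log U(X,\Omega)\le c\sqrt L\,\log(2+\|X\|_F+\|\Omega\|)+O(1).\tag{17}$$
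Fix such a $D$.

*Choice of $\Omega$.* Given $X$, let $\Omega_0$ minimize $\log\det K_L(\Omega)-2k\log\det\Omega$ over $\Omega\succeq I$. The objective is at least $\frac Q2\log\det\Omega$, so a minimizer exists. Put $b_X=\log(1+\|X\|_F^2)$. Comparison with $\Omega=I$ gives
$$\begin{aligned}\log\det\Omega_0&\le2Tb_X+O(1),\\ \log\det K_L(\Omega_0)&\le\log\det K_L(I)+4kTb_X+O(1).\end{aligned}\tag{18}$$

Put $a_\ell=x_\ell^*\Omega_0^{-1}x_\ell$. The derivative of the objective in the direction $x_\ell x_\ell^*$ is nonnegative. Since $K_{\ell-1}\preceq K_L$, this gives $\operatorname{tr}N_\ell(\Omega_0)\ge2ka_\ell$. Also, $N_\ell(\Omega_0)\preceq a_\ell I$. Hence $2ka_\ell\le ka_\ell+Q\mu_\ell(\Omega_0)$, and so $\mu_\ell(\Omega_0)\ge a_\ell/Q$.

Round the entries of $\Omega_0$ and add $TI$. This gives a Hermitian Gaussian-integer matrix $\Omega$ with $\Omega_0\preceq\Omega\preceq(1+2T)\Omega_0$. The matrices $K_\ell$ and $N_\ell$ change by at most the same factor. With $F=F(X)=\Omega^{-1}$, (16)–(18) yield
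$$\sum_\ell\log(1+x_\ell^*Fx_\ell)-Q\log\det F\le\log\det K_L(I)+c\sqrt L\,b_X+O(1).\tag{19}$$

*The output entropy.* We have $\mathbb Eb_X\le\log\rho+O(1)$. By (18), the integer matrix $\Omega$ satisfies $\log\|\Omega\|\le cb_X+O(1)$. Hence $\mathrm{Ent}(F)\le c\log\rho+O(1)$.

Given $F$, choose $E$ by Lemma 12 with $\beta=Q/L$ and $b=\log(1+\rho)$. Using additional randomness, split each $S_j$ into independent Gaussian parts $\hat S_j$ and $S_j-\hat S_j$, with row covariances $I-E$ and $E$. Given $F$, these parts are independent of $X$. Since $I(S;\hat S\mid F)=-RQ\,\mathbb E\log\det E$,
$$h(Y)\le\mathrm{Ent}(F)-RQ\,\mathbb E\log\det E+\sum_\ell h(y_\ell\mid\hat S,F).$$
Given $F$, the $\ell$th entropy in the sum is at most $g(E)$, evaluated for the conditional law of $\|d_\ell\|x_\ell$. Apply Lemma 12 to each term, and then use (19). This gives
$$h(Y)\le h(Y\mid X)+\big(L\chi(Q/L)+c\sqrt L\big)\log\rho+o(\log\rho),$$
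which proves the upper bound.

### B. Lower bound

We use a form of the Jacobian argument of [5], [7].

**Lemma 13.** *Let $X(\vartheta)$ be a polynomial function of a complex vector $\vartheta$. Suppose that the differential of $(\vartheta,s)\mapsto(H_\ell x_\ell)_\ell$ has rank at least $n_1$ at some point. Suppose also that, for every $\vartheta$, the vectors $x_\ell\otimes d_\ell$ span at most $n_2$ dimensions. Then $L\,\underline\chi(D)\ge n_1-Rn_2$.*

*Proof:* Let $\vartheta$ be standard, and transmit a fixed multiple of $\sqrt\rho\,X(\vartheta)$ that meets the power constraint. Then $h(Y\mid X)\le Rn_2\log\rho+O(1)$.

A nonzero polynomial minor vanishes only on a null set. Hence some $n_1$ coordinates $u$ of the unscaled noiseless output have a joint density $p$. Condition on whether $p(u)\le K$. On this event, the conditional density of $u$ is bounded. On its complement, and for the remaining coordinates, use the entropy of the noise as a lower bound. This gives
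$$h(Y)\ge\mathbb P[p(u)\le K]\,n_1\log\rho-O(1).$$
Let $\rho\to\infty$ and then $K\to\infty$. ∎

Use $M\le\min[T,R]$ antennas with unrestricted inputs, so that we may take $n_2=MQ$. For almost every $s$, all the $R\times M$ matrices $H_\ell$ have rank $M$. If $M=R$, this already gives $n_1=RL$.

If $M<R$, put
$$n'=\min\big[\lfloor L/M\rfloor,\;\lfloor R(Q-1)/(R-M)\rfloor\big].$$
Choose disjoint sets $\mathcal I_1,\dots,\mathcal I_M\subset[1:L]$ of size $n'$. Evaluate the differential at an input for which $x_\ell$ is the $t$th unit vector whenever $\ell\in\mathcal I_t$. On $\mathcal I_t$, it equals $\dot h_t(\ell)+H_\ell\dot x_\ell$, where $h_t(\ell)$ is the $t$th column of $H_\ell$. Different values of $t$ involve disjoint variables. We show that each of these $M$ maps is onto for some $s$, and hence for almost every $s$.

Assign $R-M$ receive antennas to each $\ell\in\mathcal I_t$ in cyclic order. Each antenna $i$ is then assigned at most $Q-1$ positions. By Property (A), there is a vector $f_i$ in the column space of $D$ that vanishes at exactly those positions. Take
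$$H_\ell=\operatorname{diag}(f_1(\ell),\dots,f_R(\ell))\,V,$$
where any $M$ rows of $V\in\mathbb C^{R\times M}$ are linearly independent. Then $H_\ell\dot x_\ell$ spans the unassigned coordinates at position $\ell$. By Property (A) again, $\dot h_t$ takes arbitrary values on the assigned coordinates. So the map is onto.

Each position outside the sets $\mathcal I_t$ contributes $M$ further dimensions through $\dot x_\ell$. We may therefore take
$$n_1=ML+M(R-M)n'\ge\min[RL,\;ML+MRQ]-2MR.$$
Lemma 13 and maximization over $M$ complete the proof. ∎

## Appendix E: Proof of Theorem 4

Let $\mathcal P_j$ be the space of polynomials in $(\zeta_1,\zeta_2)$ of degree at most $j$. Then $\dim\mathcal P_{2k}=Q$, and
$$N:=\dim\mathcal P_k=(k+1)(k+2)/2\ge Q/4.$$
Let $D$ evaluate a basis of $\mathcal P_{2k}$ at $L$ generic points $\zeta^{(\ell)}\in\mathbb C^2$. It has Property (A). Normalizing its rows only rescales the symbols $u_\ell$ below.

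The fading is now a $2\times2$ matrix $H$ with entries in $\mathcal P_{2k}$. Transmit
$$x_\ell=u_\ell\,q(\zeta^{(\ell)}),\qquad u_\ell\in\mathbb C,\quad q=(q_1,q_2)\in\mathcal P_k^2.$$
Every row vector $(aq_2,-aq_1)$ with $a\in\mathcal P_k$ annihilates $q$. So we may take $n_2=2Q-N$ in Lemma 13.

Evaluate the differential at $u_\ell=1$, $q=(\zeta_1^k,\zeta_2^k)$, and $H=\operatorname{diag}(1+\zeta_1^{2k},\,1+\zeta_2^{2k})$. Put $p=Hq$, so that $\dot p=\dot Hq+H\dot q$.

The terms $\dot Hq$ span $2(2Q-N)$ dimensions, and their components lie in the ideal generated by $\zeta_1^k$ and $\zeta_2^k$. Modulo this ideal, $H\dot q\equiv\dot q$, and these terms span $2(N-2)$ dimensions. Hence $\dot p$ ranges over a space of dimension at least $4Q-4=L-4$.

The variations $\dot u_\ell$ contribute $L$ dimensions. The remaining rank is that of
$$\dot p\mapsto\big((\dot p_1p_2-\dot p_2p_1)(\zeta^{(\ell)})\big)_{\ell\in[1:L]}.$$
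The polynomials $p_1,p_2$ are coprime and have degree $3k$, while $\dot p$ has degree at most $3k$. So $\dot p_1p_2-\dot p_2p_1=0$ only if $\dot p\in\mathbb Cp$. These combinations therefore span at least $L-5$ dimensions, and so do their values at $L$ generic points.

Thus $n_1\ge2L-5$, and Lemma 13 gives
$$L\,\underline\chi(D)\ge2L-5-2(2Q-N)=L+2N-5\ge\tfrac98L-5.\qquad∎$$
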